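\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand\Z{{\mathbf{Z}}}
\newcommand\C{{\mathbf{C}}}
\newcommand\E{{\mathbf{E}}}
\newcommand\eps{\varepsilon}
\newcommand\id{\mathrm{id}}
\newcommand\Sym{\operatorname{Sym}}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[subsection]{Definition}
\newtheorem{example}[subsection]{Example}

\title[An inverse theorem for inhomogeneous random walks]{A short proof of a corrected inverse theorem for inhomogeneous random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a product of $n$ independent random elements of a group, each finitely supported with all atoms of mass greater than $p_0$, which takes some value with probability $\rho\ge n^{-A}$. We give a short deduction from the Breuillard--Green--Tao theorem that, for $n$ large in terms of $A$ and $\eps$, some $\lfloor p_0n^{1-\eps}\rfloor$ consecutive steps are controlled by one coset nilprogression of size at most $2/\rho$ and by translates of one set of bounded size. This is Nguyen's inverse theorem with one change: the bounded set is translated from step to step. Examples in the infinite dihedral group show that the theorem is false without this change.
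\end{abstract}

\maketitle

\section{Introduction}\label{section:intro}

Let $\mu_1,\dots,\mu_n$ be probability measures on a group $G$, with finite supports $A_1,\dots,A_n$. We assume throughout that $n\ge2$ and that
\begin{equation}\label{eqn:p0}
\mu_i(a)>p_0\qquad(1\le i\le n,\ a\in A_i),
\end{equation}
where $p_0>0$ may vary with $n$. With the convention $\mu*\nu(g)=\sum_h\mu(h)\nu(h^{-1}g)$, the \emph{concentration probability} of the walk with these steps is
$$\rho=\rho(\mu_1,\dots,\mu_n):=\max_{g\in G}\mu_n*\dots*\mu_1(g).$$

The classical case is $G=\C$, with $\mu_i$ uniform on $\{a_i,-a_i\}$. Erd\H{o}s \cite{E}, sharpening a bound of Littlewood and Offord \cite{LO}, showed that $\rho=O(n^{-1/2})$ if the $a_i$ are non-zero. S\'ark\"ozy and Szemer\'edi \cite{SSz} showed that $\rho=O(n^{-3/2})$ if they are distinct. In the inverse direction, Tao and Vu \cite{TV} and Nguyen and Vu \cite{NV} showed that $\rho\ge n^{-O(1)}$ forces most of the $a_i$ into a small generalized arithmetic progression.

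The main result of Nguyen's paper \cite[Theorem 1.14]{Ng} is an inverse theorem of this kind for arbitrary groups. Its statement needs a correction (Example \ref{example:dihedral}). The purpose of this note is to give a short proof of the corrected statement, Theorem \ref{theorem:inverse}, with no loss in any parameter.

\subsection{Non-abelian results}
Suppose that $\mu_i$ is uniform on $\{a_i,a_i^{-1}\}$, where $a_i$ has order at least $s$. Tiep and Vu \cite{TiV} proved that $\rho=O(s^{-1}+n^{-1/2})$ in complex matrix groups. Ju\v{s}kevi\v{c}ius and \v{S}emetulskis \cite{JS} later obtained a sharp inequality in all groups by a short induction, which does not address the inverse problem. Forward bounds for general measures were stated in \cite[Theorems 1.5 and 1.6]{Ng} as applications of the inverse theory. The elementary first step of our proof already gives the following versions of them, with absolute implied constants.

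\begin{theorem}[forward Erd\H{o}s--Littlewood--Offord]\label{theorem:ELO}
Assume \eqref{eqn:p0}, and let $s$ be a positive integer. If for every $i$ there are $a_i,a_i'\in A_i$ such that $a_i{a_i'}^{-1}$ has order at least $s$, then
$$\rho\le\frac1s+O\Big(\sqrt{\frac{\log n}{p_0n}}\Big).$$
\end{theorem}

For fixed $\delta>0$ and $p_0\ge n^{-\delta}$ this gives $\rho\le(1+o(1))\max\{s^{-1},n^{-1/2+\delta}\}$. The factor $1+o(1)$ is absent from \cite[Theorem 1.5]{Ng}, but it is needed: steps uniform on $\{0,1\}\subset\Z/3\Z$ give $\rho>1/3$ for every $n$.

\begin{theorem}[forward S\'ark\"ozy--Szemer\'edi]\label{theorem:SSz}
Assume \eqref{eqn:p0}.
\begin{enumerate}[(i)]
\item If there are $a_i,a_i'\in A_i$ such that the $n$ elements $a_i{a_i'}^{-1}$ are pairwise non-conjugate, then $\rho=O\big(\frac{\log n}{p_0n}\big)$.
\item If $\{\id,a_i\}\subset A_i$ for distinct $a_1,\dots,a_n$, then $\rho=O\big(\sqrt{\frac{\log n}{p_0n}}\big)$.
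\end{enumerate}
\end{theorem}

In \cite[Theorem 1.6]{Ng} the bound $n^{-1+\delta}$ is asserted when the $a_i{a_i'}^{-1}$ are merely distinct. Example \ref{example:dihedral} shows that distinctness alone gives no decay, and that the exponent $1/2$ in (ii) is best possible.

\subsection{Method of proof}
The structures in the inverse theorem are those of Breuillard, Green and Tao \cite[Section 2]{BGT}.

\begin{definition}[coset nilprogression]
Given group elements $u_1,\dots,u_r$ and positive reals $N_1,\dots,N_r$, let $P=P(u_1,\dots,u_r;N_1,\dots,N_r)$ be the set of values of the words in which, for each $i$, the letters $u_i^{\pm1}$ occur at most $N_i$ times in total. If the $u_i$ generate a nilpotent group, then $P$ is a \emph{nilprogression} of \emph{rank} $r$, and the class of that group is its \emph{step}. A \emph{coset nilprogression} $HP$ is the preimage in $G_0$ of a nilprogression $P\subset G_0/H$, where $G_0\le G$ and $H$ is a finite normal subgroup of $G_0$.
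\end{definition}

\begin{definition}[normal form]\label{def:normal}
For $C\ge1$, we say that $P$ and $HP$ are in \emph{$C$-normal form} if
\begin{enumerate}[(i)]
\item $[u_i^{\pm1},u_j^{\pm1}]\in P\big(u_{j+1},\dots,u_r;\frac{CN_{j+1}}{N_iN_j},\dots,\frac{CN_r}{N_iN_j}\big)$ for all $i<j$ and all signs;
\item the products $u_1^{n_1}\cdots u_r^{n_r}$ with integers $|n_i|\le N_i/C$ are distinct;
\item $C^{-1}\le|P|\big/\prod_i(2\lfloor N_i\rfloor+1)\le C$.
\end{enumerate}
\end{definition}

\begin{theorem}[inverse theorem]\label{theorem:inverse}
Let $A>0$ and $0<\eps<1$, and let $n$ be sufficiently large in terms of $A$ and $\eps$. Assume \eqref{eqn:p0} and $\rho\ge n^{-A}$, and let $m$ be an integer with $1\le m\le p_0n^{1-\eps}$. Then there are a coset nilprogression $HP$, a non-empty set $X\subset G$ with $|X|=O(1)$, an index $0\le j\le n-m$, and left translates $X_i=g_iX$ $(j\le i\le j+m)$ with the following properties.
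\begin{enumerate}
\item $HP$ has rank and step $O(1)$ and is in $O(1)$-normal form.
\item $|HP|\le2\rho^{-1}$.
\item For $j<i\le j+m$ and $a,a'\in A_i$ there is $\sigma\in\Sym(X_i)$ such that
$$a{a'}^{-1}\in x\,HP\,\sigma(x)^{-1}\qquad\text{for all }x\in X_i.$$
\item For $j<i\le j+m$ and $a\in A_i$ there is a bijection $\tau:X_i\to X_{i-1}$ such that
$$a\in x\,HP\,\tau(x)^{-1}\qquad\text{for all }x\in X_i.$$
\end{enumerate}
If every $A_i$ contains $\id$ and $m^2\le p_0n^{1-\eps}$, then one can take $X_i=X$ for all $i$. The implied constants depend only on $A$ and $\eps$.
\end{theorem}

The hypothesis in \cite[Theorem 1.14]{Ng} is $p_0\ge n^{-\eps^3}$. Under it, Theorem \ref{theorem:inverse} with $\eps-\eps^3$ in place of $\eps$ allows $m=\lfloor n^{1-\eps}\rfloor$. The conclusions stated there are (1), the bound $|HP|=O(\rho^{-1})$, and (3) for $n^{1-O(\eps)}$ consecutive indices \emph{with all the $X_i$ equal}. We do not prove that the $X_i$ can be taken equal in this generality, because it is false.

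\begin{example}\label{example:dihedral}
Let $G$ be the infinite dihedral group of maps $z\mapsto\pm z+b$ of $\Z$, under composition. Put $w(z)=z+1$ and $v_i(z)=i-z$. In both examples $\mu_i$ is uniform on $A_i$, so \eqref{eqn:p0} holds with $p_0=1/3$.
\begin{enumerate}[(a)]
\item Let $A_i=\{w,v_{2i-1}\}$. Both elements send $i-1$ to $i$, so the product of the $n$ steps sends $0$ to $n$. Only two elements of $G$ do this, whence $\rho\ge1/2$. The quotients $v_{2i-1}w^{-1}=v_{2i}$ are distinct. If (3) holds for $m$ indices with a single $X$ of bounded size and $|HP|=O(\rho^{-1})$, then
$$m\le|X\,HP\,X^{-1}|=O(1).$$

\item Let $A_i=\{\id,v_i\}$. Let $z_i$ be the image of $0$ after $i$ steps, and put $y_i=z_i-i/2$. Then $y_i=\pm(y_{i-1}-1/2)$ with an independent fair sign, so $\E y_i=0$ and $\E y_n^2=n/4$. Hence $|y_n|\le\sqrt n$ with probability at least $3/4$. This event confines the product to at most $6\sqrt n$ elements of $G$, so $\rho\ge1/(8\sqrt n)$. Since the $v_i$ are distinct, a single $X$ serves only $O(\sqrt n)$ indices. Thus the range of $m$ in which Theorem \ref{theorem:inverse} gives $X_i=X$ has the right exponent, even for symmetric measures.
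\end{enumerate}
\end{example}

The gap in \cite{Ng} is in Section 4, where a right-invariant semi-metric is used as if it were also left-invariant. Right invariance controls only a conjugate of $a{a'}^{-1}$, and such conjugations are what the translates $g_iX$ record.

Conclusion (4) does not appear in \cite[Theorem 1.14]{Ng}, and it has a converse on the block. It places $A_{j+m}\cdots A_{j+1}$ inside $X_{j+m}(HP)^mX_j^{-1}$, which has size $n^{O(1)}$ by \cite[Proposition C.5]{BGT}. So (1), (2) and (4) imply $\rho(\mu_{j+1},\dots,\mu_{j+m})\ge n^{-O(1)}$.

The proof of Theorem \ref{theorem:inverse} has three steps.
\begin{enumerate}
\item A variance identity gives one function that is almost fixed by all the elements $g_i^{-1}ag_{i-1}$. These elements therefore lie in a set $S$ with $|S^k|\le2/\rho$, where $k$ is a small power of $n$.
\item Some power of $S$ is an approximate group, and the theorem of Breuillard, Green and Tao supplies $HP$.
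\item We take for $X$ the centres of a largest packing by translates of the halved progression. Hall's marriage theorem then supplies the permutations.
\end{enumerate}

These two theorems are the only results quoted in the proof. The first is also quoted in \cite{Ng}, and some deep input is unavoidable, since Theorem \ref{theorem:inverse} implies Gromov's theorem. Indeed, if each $\mu_i$ is uniform on the unit ball of a group of polynomial growth, then (3) for one index gives $G=X_i\langle HP\rangle$, and $\langle HP\rangle$ is virtually nilpotent. The argument of \cite{Ng} needs, in addition, a weighted Balog--Szemer\'edi--Gowers theorem, commutator collection in nilprogressions, a metric and a spanning tree on a set of cosets, and a comparison of two seminorms. None of these is used here.

Several ideas are borrowed. Bounding a long product set by $O(1/\rho)$ before applying a Freiman-type theorem is the plan of \cite{NV} in the abelian case. The passage to half of the walk, the variance identity and the $\ell^2$ displacement all occur in \cite{Ng}, which follows Tao \cite{T}. Lemma \ref{lemma:count} is a standard double count; Kuang and Wang \cite[Section 6]{KW} use a version of it for a similar purpose with homogeneous walks. Steps 2 and 3 give a direct proof of a weak form of \cite[Theorem 1.7]{T}; see also \cite{BT}. Their two pigeonhole arguments are modelled on the proof of \cite[Theorem 1.13]{BGT}, and a stabilizing family of disjoint translates appears in \cite[Section 3]{Ng}. Matching two extremal configurations by the marriage theorem goes back to Maak's construction of invariant means \cite{M}.

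\medskip

\noindent{\bf Notation.} We write $U\ll V$, $V\gg U$ or $U=O(V)$ when $|U|\le cV$ for a constant $c$, with subscripts showing what $c$ may depend on. The norm $\|\cdot\|$ and the inner product are those of $\ell^2(G)$. We put $gf:=\delta_g*f$, that is, $gf(x)=f(g^{-1}x)$. This is a left action of $G$ by isometries. For $S\subset G$, the set of products of $k$ elements of $S$ is $S^k$, and $S^0=\{\id\}$.

Sections \ref{section:1}, \ref{section:2} and \ref{section:3} carry out the three steps. Theorems \ref{theorem:ELO} and \ref{theorem:SSz} are proved in Sections \ref{section:ELO} and \ref{section:SSz}, using only Section \ref{section:1}.

\section{Proof of Theorem \ref{theorem:inverse}: first step}\label{section:1}

For a finitely supported probability measure $f$ on $G$, define
$$d_f(g):=\frac{\|gf-f\|}{\|f\|}.$$
Since $G$ acts by isometries, $d_f(g^{-1})=d_f(g)$ and $d_f(gh)\le d_f(g)+d_f(h)$. Few elements have small displacement.

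\begin{lemma}\label{lemma:count}
For $0\le t\le1$, at most $(1+t^2)/\|f\|^2$ elements $g\in G$ satisfy $d_f(g)\le t$.
\end{lemma}

\begin{proof}
The numbers $\langle gf,f\rangle$, $g\in G$, are non-negative, and their sum is $(\sum_xf(x))^2=1$. If $d_f(g)\le t$, then $\langle gf,f\rangle=(1-\frac12d_f(g)^2)\|f\|^2\ge\|f\|^2/(1+t^2)$.
\end{proof}

The next lemma is the only place where the walk is analysed.

\begin{lemma}\label{lemma:invariant}
Assume \eqref{eqn:p0}, let $1\le m\le n/2$ be an integer, and put
$$\theta:=6\sqrt{\frac{m\log(1/\rho)}{p_0n}}.$$
There are a finitely supported probability measure $f$ with $\|f\|^2\ge\rho$, an index $0\le j\le n-m$, and elements $g_j,\dots,g_{j+m}$ such that
\begin{equation}\label{eqn:invariant}
d_f(g_i^{-1}ag_{i-1})\le\theta\quad\text{and}\quad d_f(g_i^{-1}a{a'}^{-1}g_i)\le2\theta
\end{equation}
for all $j<i\le j+m$ and $a,a'\in A_i$. If every $A_i$ contains $\id$, then \eqref{eqn:invariant} also holds with all $g_i=\id$ and with $\sqrt m\,\theta$ in place of $\theta$.
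\end{lemma}

\begin{proof}
If $\nu$ is a finitely supported probability measure and $\phi\in\ell^2(G)$, then $\nu*\phi$ is the $\nu$-average of the vectors $g\phi$. They all have norm $\|\phi\|$, so their variance is
\begin{equation}\label{eqn:variance}
\sum_g\nu(g)\|g\phi-\nu*\phi\|^2=\|\phi\|^2-\|\nu*\phi\|^2.
\end{equation}

Split the walk after step $\lfloor n/2\rfloor$. By Cauchy--Schwarz, $\rho$ is at most the product of the norms of the laws of the two halves. So one of these laws has squared norm at least $\rho$. Say that this half begins at step $b+1$, and put $f_b=\delta_{\id}$ and $f_i=\mu_i*f_{i-1}$. By \eqref{eqn:variance} the numbers $\|f_i\|^2$ are non-increasing, so they stay in $[\rho,1]$ throughout the half.

The half contains $q=\lfloor n/(2m)\rfloor\ge n/(4m)$ successive blocks of $m$ steps. For one of them, say $j<i\le j+m$, we have
\begin{equation}\label{eqn:block}
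\frac{\|f_{j+m}\|^2}{\|f_j\|^2}\ge\rho^{1/q}\ge1-\eta,\qquad\text{where }\eta:=\frac{4m\log(1/\rho)}n.
\end{equation}
Set $f=f_j$. For $j<i\le j+m$, apply \eqref{eqn:variance} with $\phi=f$ and $\nu=\mu_i*\dots*\mu_{j+1}$. The $\nu$-average of $\|gf-f_i\|^2$ is at most $\eta\|f\|^2$, so some $g_i$ satisfies
\begin{equation}\label{eqn:gi}
\|g_if-f_i\|\le\sqrt\eta\,\|f\|.
\end{equation}
This also holds for $i=j$, with $g_j=\id$. Next apply \eqref{eqn:variance} with $\phi=f_{i-1}$ and $\nu=\mu_i$, and keep one term of the sum. For every $a\in A_i$ this gives
\begin{equation}\label{eqn:step}
p_0\|af_{i-1}-f_i\|^2\le\|f_{i-1}\|^2-\|f_i\|^2\le\eta\|f\|^2.
\end{equation}
Since $p_0<1$, it follows that
\begin{equation}\label{eqn:triangle}
\begin{aligned}
\|ag_{i-1}f-g_if\|&\le\|g_{i-1}f-f_{i-1}\|+\|af_{i-1}-f_i\|+\|f_i-g_if\|\\
&\le3\sqrt{\eta/p_0}\,\|f\|=\theta\|f\|.
\end{aligned}
\end{equation}
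This is the first bound in \eqref{eqn:invariant}. The second follows because
$$g_i^{-1}a{a'}^{-1}g_i=(g_i^{-1}ag_{i-1})(g_i^{-1}a'g_{i-1})^{-1}.$$

Finally, suppose that every $A_i$ contains $\id$. The first inequality of \eqref{eqn:step} with $a=\id$, Cauchy--Schwarz and \eqref{eqn:block} give, for $j\le i\le j+m$,
$$\|f-f_i\|^2\le m\sum_{l=j+1}^{j+m}\|f_{l-1}-f_l\|^2\le\frac{m\eta}{p_0}\|f\|^2.$$
Using this in place of \eqref{eqn:gi}, we obtain \eqref{eqn:triangle} with all $g_i=\id$ and with an extra factor $\sqrt m$ in the last line.
\end{proof}

\section{Proof of Theorem \ref{theorem:inverse}: second step}\label{section:2}

A finite set $B\subset G$ is a \emph{$K$-approximate group} if $\id\in B=B^{-1}$ and $B^2\subset YB$ for some symmetric $Y\subset B^3$ with $|Y|\le K$.

\begin{theorem}[{Breuillard--Green--Tao \cite[Theorem 2.10]{BGT}}]\label{theorem:BGT}
For every $K$-approximate group $B$ there is a coset nilprogression $HP\subset B^4$, of rank and step $O_K(1)$ and in $O_K(1)$-normal form, with $|HP|\gg_K|B|$.
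\end{theorem}

\begin{lemma}\label{lemma:progression}
Let $D\ge1$, let $k\ge81$ be an integer, and let $S\subset G$ satisfy $\id\in S=S^{-1}$ and $|S^k|\le k^D$. Then there are an integer $R$ with $\sqrt k/9\le R\le k/9$, a coset nilprogression $HP\subset S^{8R}$ of rank and step $O_D(1)$ in $O_D(1)$-normal form, and a set $Q\subset HP$ such that
$$QQ^{-1}\subset HP\qquad\text{and}\qquad|Q|\gg_D|S^{9R}|.$$
\end{lemma}

\begin{proof}
Let $L=\lfloor\log_{81}k\rfloor$, so that $9^{2L}\le k<9^{2L+2}\le9^{4L}$. The $L$ ratios $|S^{9R}|/|S^R|$ with $R=9^L,9^{L+1},\dots,9^{2L-1}$ have product at most $|S^k|\le9^{4DL}$. So one of these values of $R$ satisfies
$$|S^{9R}|\le K|S^R|,\qquad K:=9^{4D}.$$
Take a maximal $Y\subset S^{4R}$ for which the sets $yS^R$, $y\in Y$, are disjoint. They lie in $S^{5R}$, so $|Y|\le K$, and maximality gives $S^{4R}\subset YS^{2R}$. Thus $S^{2R}$ is a $2K$-approximate group, with covering set $Y\cup Y^{-1}$. Theorem \ref{theorem:BGT} gives $HP\subset S^{8R}$, in $C$-normal form with $C$, rank and step all $O_D(1)$, such that $|HP|\gg_D|S^{2R}|\ge|S^{9R}|/K$.

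Let $Q$ be the coset nilprogression obtained from $HP$ by halving every length $N_i$. Then $Q\subset HP$, and $QQ^{-1}\subset HP$ by concatenation of words. By parts (ii) and (iii) of Definition \ref{def:normal},
\[
|Q|\ge|H|\prod_i\Big(2\Big\lfloor\frac{N_i}{2C}\Big\rfloor+1\Big)\gg_D|H|\prod_i(2\lfloor N_i\rfloor+1)\gg_D|HP|.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{theorem:inverse}: third step}\label{section:3}

We use Hall's theorem \cite{H} in the following form. A bipartite graph with two sides of the same finite size has a perfect matching if every subset $Y$ of the second side has at least $|Y|$ neighbours.

\begin{lemma}\label{lemma:matching}
In the setting of Lemma \ref{lemma:progression}, let $k$ be sufficiently large in terms of $D$. Then there is a non-empty set $X$ with $|X|=O_D(1)$ such that for every $h\in S$ some $\sigma\in\Sym(X)$ satisfies
$$h\in x\,HP\,\sigma(x)^{-1}\qquad\text{for all }x\in X.$$
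\end{lemma}

\begin{proof}
For $0\le l\le R$, let $M_l$ be the largest number of pairwise disjoint translates $xQ$ with $x\in S^l$. All these translates lie in $S^{9R}$, so
$$1=M_0\le M_1\le\dots\le M_R\le|S^{9R}|/|Q|=O_D(1).$$
As $R\ge\sqrt k/9$ and $k$ is large, $M_l=M_{l+1}$ for some $l<R$. Choose $X\subset S^l$ of size $M_l$ such that the sets $xQ$, $x\in X$, are disjoint.

Fix $h\in S$. Form a bipartite graph on two copies of $X$ by joining $x$ in the first to $y$ in the second when $xQ$ meets $hyQ$. Let $Y$ be a subset of the second copy, and let $N(Y)$ be its set of neighbours. The translates
$$hyQ\quad(y\in Y)\qquad\text{and}\qquad xQ\quad(x\in X\setminus N(Y))$$
are pairwise disjoint, and all the elements $hy$ and $x$ lie in $S^{l+1}$. Hence
$$|Y|+|X|-|N(Y)|\le M_{l+1}=|X|,$$
which is Hall's condition. So there is $\sigma\in\Sym(X)$ such that $xQ$ meets $h\sigma(x)Q$ for every $x$. This says that $x^{-1}h\sigma(x)\in QQ^{-1}\subset HP$.
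\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:inverse}]
Put $k=\lceil n^{\eps/3}\rceil$ and $D=1+3A/\eps$. For large $n$ we have $m\le n/2$, so Lemma \ref{lemma:invariant} provides $f$, $j$ and the $g_i$, with
\begin{equation}\label{eqn:small}
2\theta\le12\sqrt{A\log n}\;n^{-\eps/2}\le1/k.
\end{equation}
Let $S=\{g\in G:d_f(g)\le1/k\}$. Then $\id\in S=S^{-1}$, and $d_f\le1$ on $S^k$. By Lemma \ref{lemma:count},
$$|S^k|\le2\rho^{-1}\le2n^A\le k^D.$$
Take $HP$ from Lemma \ref{lemma:progression} and $X$ from Lemma \ref{lemma:matching}. Conclusion (1) holds, and (2) holds because $HP\subset S^k$.

Let $j<i\le j+m$ and $a,a'\in A_i$. By \eqref{eqn:invariant} and \eqref{eqn:small}, both $g_i^{-1}a{a'}^{-1}g_i$ and $g_i^{-1}ag_{i-1}$ belong to $S$. So there are $\sigma,\sigma'\in\Sym(X)$ such that, for all $x\in X$,
$$a{a'}^{-1}\in(g_ix)\,HP\,(g_i\sigma(x))^{-1},\qquad a\in(g_ix)\,HP\,(g_{i-1}\sigma'(x))^{-1}.$$
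These are (3) and (4).

If every $A_i$ contains $\id$ and $m^2\le p_0n^{1-\eps}$, then \eqref{eqn:small} holds with $\sqrt m\,\theta$ in place of $\theta$. By the last assertion of Lemma \ref{lemma:invariant}, the same proof applies with all $g_i=\id$.
\end{proof}

\section{The Erd\H{o}s--Littlewood--Offord bound}\label{section:ELO}

In this section and the next, put
$$\beta:=12\sqrt{\frac{\log n}{p_0n}}.$$
Theorems \ref{theorem:ELO} and \ref{theorem:SSz} are trivial if $\beta>1$ or $\rho<1/n$, so assume that $\beta\le1$ and $\rho\ge1/n$. Then $2\theta\le\sqrt m\,\beta$ in Lemma \ref{lemma:invariant}.

\begin{proof}[Proof of Theorem \ref{theorem:ELO}]
Lemma \ref{lemma:invariant} with $m=1$ gives $f$ with $\|f\|^2\ge\rho$ and a conjugate $h$ of some $a_i{a_i'}^{-1}$ with $d_f(h)\le\beta$. Let $k=\min\{s,\lfloor1/\beta\rfloor\}$. The elements $\id,h,\dots,h^{k-1}$ are distinct, and $d_f\le k\beta\le1$ on each of them. Lemma \ref{lemma:count} gives $k\le(1+k^2\beta^2)/\rho$, so
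\[
\rho\le\frac1k+k\beta^2\le\frac1s+3\beta.\qedhere
\]
\end{proof}

\section{The S\'ark\"ozy--Szemer\'edi bound}\label{section:SSz}

\begin{proof}[Proof of Theorem \ref{theorem:SSz}]
Note that $1\le\beta^{-1}\le\beta^{-2}\le n/2$. For (i), apply Lemma \ref{lemma:invariant} with $m=\lfloor\beta^{-2}\rfloor$. The $m$ elements $g_i^{-1}a_i{a_i'}^{-1}g_i$, $j<i\le j+m$, are distinct, and $d_f\le1$ on each of them. By Lemma \ref{lemma:count}, $\rho\le2/m\le4\beta^2$.

For (ii), apply the last assertion of Lemma \ref{lemma:invariant} with $m=\lfloor\beta^{-1}\rfloor$. The $m$ distinct elements $a_i$, $j<i\le j+m$, satisfy $d_f(a_i)\le\sqrt m\,\theta\le m\beta\le1$. By Lemma \ref{lemma:count}, $\rho\le2/m\le4\beta$.
\end{proof}

\end{document}
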